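# Instrumental Variables with Long Exposure: Minimax Sample Sizes for Dynamic Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a randomized trial must be to estimate the effect of $t$ periods of exposure when participants choose when to start treatment. Angrist et al. (2025) identify this effect under strong wave ignorability and show that two-stage least squares (2SLS) is semiparametrically efficient. We study the worst-case sample size for a small fixed accuracy. Outcomes are bounded, the total variation of the first stage across waves is at most $\kappa>1$ times its initial value, and that value is at least a fixed $p\le 1/(1+\kappa)$. In this class 2SLS needs on the order of $\kappa^{2t}$ participants, which is optimal if follow-up ends at wave $t$. With $m$ further waves, the logarithm of the minimax sample size has order $t/\sqrt{1+\min(m,t)}$. When $m/t\to\infty$, a constrained form of 2SLS needs at most $\exp\{(\frac{\pi}{2}\operatorname{arccosh}\kappa+o(1))\sqrt t\}$ participants. No estimator and no length of follow-up improves on the order $\sqrt t$. The constant is exact whenever $\kappa=\cosh(\pi/\sqrt c)$ for an odd integer $c$. If all compliers start immediately, the minimax sample size has order $t^2$.

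## 1 Introduction

Patients who undergo surgery want to know how long its benefits last. Trials answer this question imperfectly, because assignment does not fix the date of treatment. Some participants assigned to treatment wait, and some controls cross over. A comparison of arms in a late follow-up wave therefore mixes the effects of many lengths of exposure.

Angrist, Ferman, Gao, Hull, Tecchio, and Yeh (2025) show how to separate these effects using assignment as the only instrumental variable (IV). Under strong wave ignorability, a stacked 2SLS estimand equals the cumulative complier effect $\Lambda_t$ at every horizon $t$. This result requires a nonzero first stage in wave 1 and monotonicity. It does not use the *immediate compliers only* (IMCO) assumption that appears elsewhere in their paper. They also prove that 2SLS is semiparametrically efficient. These results seem to leave little room for improvement.

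Efficiency, however, describes a fixed horizon as the sample grows. We ask how fast the sample must grow with the horizon. There are three findings, each concerning the worst case over trials with bounded outcomes.

First, IMCO matters greatly for precision. With it, order $t^2$ participants are necessary and sufficient. Without it, 2SLS can need exponentially many, even when the instrument is strong in every wave.

Second, 2SLS can be improved by an exponential factor. It makes no use of waves after $t$ when estimating $\Lambda_t$. Restricting its coefficients to their logical range brings those waves into play, and can reduce the required sample size from $e^{\Theta(t)}$ to $e^{\Theta(\sqrt t)}$.

Third, this improvement is the limit. We prove a lower bound for all estimators that has the same order in the exponent at every length of follow-up. For moderate and long follow-up we also obtain explicit leading constants. The upper and lower constants agree at an infinite sequence of values of the compliance parameter $\kappa$. At other values a gap remains, and their ratio tends to one as $\kappa\downarrow1$.

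The closest work concerns identification. Ferman and Tecchio (2023, Proposition 3.2) write dynamic effects as the solution of the triangular Toeplitz system used here, and Bensnes, Huitfeldt, and Leuven (2023) apply a related estimator to fertility. Cellini, Ferreira, and Rothstein (2010) use a similar recursion in a regression discontinuity design and note its imprecision at long lags. We know of no earlier minimax bounds in the horizon for this model.

Several ingredients come from other literatures. Solving an unstable recursion forward under a boundedness condition is familiar from Blanchard and Kahn (1980). Chetverikov and Wilhelm (2017) show that an asymptotically slack constraint can help in nonparametric IV. Our reduction to a deterministic extremal problem follows Donoho and Liu (1991). Its analysis through generating functions is in the spirit of work on population recovery (Polyanskiy, Suresh, and Wu, 2017) and mean-based trace reconstruction (De, O'Donnell, and Servedio, 2017; Nazarov and Peres, 2017). Those papers fix a channel and find stretched-exponential rates up to constant factors in the exponent. Here the worst channel must also be found.

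That channel is related to polynomials with small coefficients and a zero of high order, for which Chebyshev bounds and constructions supported on squares are known (Nisan and Szegedy, 1994; Borwein, Erdélyi, and Kós, 1999; Špalek, 2008). In particular, Erdélyi (2014, Theorem 2.2 and Lemma 3.4) finds the maximal order of vanishing, up to constant factors, under our coefficient constraint. He uses exponents of the form $1+ck^2$, as we do. Lemmas A2 and A3 below are counterparts for power series with matching constants. The remaining work converts them into statistical bounds without losing those constants.

Section 2 illustrates the problem with two trials. Section 3 sets out the framework and results, and Section 4 concludes. Proofs appear in the appendix.

## 2 Compliance in Two Trials

Angrist et al. (2025) analyze the ISCHEMIA trial of revascularization. Over five waves, reported treatment rates rise from 80% to 83% in the invasive arm and from 12% to 29% in the conservative arm. Taken at face value, these rates imply that the first stage starts at 0.68 and then moves by at most 0.20 in total. A geometric series shows that the weights 2SLS places on the intention-to-treat (ITT) effects have absolute sum at most $1/(0.68-0.20)$, or about 2.1. This design is stable.

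Now consider a hypothetical trial with a waiting list. In the treatment arm, 30% start in wave 1 and 60% start in wave 2. No controls are treated, so the first stage is 0.9 from wave 2 onward. Under strong wave ignorability, the ITT effect in wave $w$ is $\rho_w=0.3\Lambda_w+0.6\Lambda_{w-1}$. The 2SLS solution is

$$\Lambda_t=\frac1{0.3}\sum_{j=0}^{t-1}(-2)^j\rho_{t-j}.$$

At $t=12$, sampling error in the first ITT estimate is multiplied by more than 6,800.

The same equations can be solved from the other end:

$$\Lambda_t=-\frac1{0.3}\sum_{j=1}^{m}\left(-\tfrac12\right)^j\rho_{t+j}+\left(-\tfrac12\right)^m\Lambda_{t+m}.$$

If outcomes lie in $[0,1]$, dropping the last term causes bias of at most $2^{-m}$, and the remaining weights are small. A few extra waves remove the instability in this example. The next section determines how much they can do in general.

## 3 IV for Long Exposure

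### 3.1 Conceptual Framework

A trial has assignment $Z\in\{0,1\}$ and follow-up waves $w=1,\dots,W$. Treatment is irreversible. Under assignment $i$, a participant starts in wave $S(i)\in\{1,\dots,W,\infty\}$ and has exposure $T_w(i)=\max\{0,w-S(i)+1\}$. The potential outcome in wave $w$ after $\ell$ periods of exposure is $Y_w(\ell)$. This notation imposes the exclusion restriction. We observe $S=S(Z)$ and all $Y_w=Y_w(T_w(Z))$ for $n$ independent participants from each arm.

Let $\mathcal C_s=\{S(1)\le s<S(0)\}$ be the group whose treatment status in wave $s$ is changed by assignment. The first two assumptions restate the model of Angrist et al. (2025).

**Assumption 1 (Independence and Monotonicity).** *Potential outcomes and start dates are independent of $Z$, and $S(1)\le S(0)$.*

**Assumption 2 (Strong Wave Ignorability).** *There are numbers $\lambda_\ell$ such that $E[Y_w(\ell)-Y_w(\ell-1)\mid \mathcal C_s]=\lambda_\ell$ whenever $1\le\ell\le w\le W$, $1\le s\le W-\ell+1$, and $P[\mathcal C_s]>0$.*

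The target is the cumulative effect for immediate compliers,

$$\Lambda_t=\lambda_1+\dots+\lambda_t=E[Y_t(t)-Y_t(0)\mid\mathcal C_1].$$

The first stage in wave $w$ is $f_w=P[\mathcal C_w]$, the difference between arms in the share treated by that wave.

**Assumption 3 (Bounds).** *Potential outcomes lie in $[0,1]$, $f_1\ge p$, and $\sum_{w=2}^W|f_w-f_{w-1}|\le\kappa f_1$.*

Any trial with $f_1\ge p$ meets the last condition with $\kappa=2/p$. IMCO requires that $S(1)=1$ whenever $S(1)<S(0)$. It makes $f_w$ nonincreasing, so the condition then holds with $\kappa=1$.

As in Angrist and Imbens (1995), the ITT effect is a sum of incremental effects. With $f_0=0$ and $d_j=f_{j+1}-f_j$,

$$\rho_w=\sum_{\ell=1}^w f_{w-\ell+1}\lambda_\ell=\sum_{\ell=1}^w d_{w-\ell}\Lambda_\ell. \tag{1}$$

Let $\hat\rho_w$ and $\hat d_j$ be the differences between arms in the sample means of $Y_w$ and $\mathbf 1[S=j+1]$. Stacked 2SLS solves the sample version of (1).

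Throughout, we fix

$$\kappa>1,\qquad 0<p\le\frac1{1+\kappa},\qquad 0<\varepsilon<\frac1{32\kappa}.$$

The restriction on $p$ leaves room for delayed take-up as large as $\kappa p$. Write $W=t+m$. The *minimax sample size* $N(t,m)$ is the least $n$ for which some estimator is within $\varepsilon$ of $\Lambda_t$, with probability at least $3/4$, under every law satisfying Assumptions 1–3. Define $N_{\rm IMCO}(t,m)$ in the same way for laws that also satisfy IMCO. Both are nonincreasing in $m$, since waves can be discarded.

### 3.2 The Sample Size Required by 2SLS

**Theorem 1 (When 2SLS Is Optimal).** *Let $B_t=1+\kappa+\dots+\kappa^{t-1}$.*

*i. For every $t\ge1$ and $m\ge0$,*
$$t^2/2\le N_{\rm IMCO}(t,m)\le \big(49t/(p\varepsilon)\big)^2.$$

*ii. For every $t\ge1$,*
$$B_t^2\le N(t,0)\le\big(49B_t/(p\varepsilon)\big)^2.$$

*2SLS attains both upper bounds. Without IMCO, 2SLS needs $n\ge B_t^2$ whatever the value of $m$.*

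*Proof.* See Appendix A.2. ∎

In these two settings, no estimator improves on the worst-case sample size of 2SLS by a factor that grows with the horizon.

### 3.3 The Value of Later Waves

Define *bounded 2SLS* as the minimum-norm solution of

$$\min_{x\in[-1,1]^{W}}\ \sum_{w=1}^{W}\Big(\hat\rho_w-\sum_{\ell=1}^w\hat d_{w-\ell}\,x_\ell\Big)^2, \tag{2}$$

after discarding any waves beyond $t^2$. This convex quadratic program does not require knowledge of $p$ or $\kappa$.

Let $\tau=\operatorname{arccosh}\kappa$. Let $c$ be the smallest odd positive integer with $\pi/\sqrt c\le\tau$, and put $\tau_-=\pi/\sqrt c$.

**Theorem 2 (Minimax Sample Size with Later Waves).** *Let $t\to\infty$.*

*i. If $m\to\infty$ and $m/t\to0$, then*
$$(\tau_--o(1))\frac{t}{\sqrt m}\ \le\ \log N(t,m)\ \le\ (\tau+o(1))\frac t{\sqrt m}.$$

*ii. If $m/t\to\infty$, then*
$$\Big(\frac\pi2\tau_--o(1)\Big)\sqrt t\ \le\ \log N(t,m)\ \le\ \Big(\frac\pi2\tau+o(1)\Big)\sqrt t.$$
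*This lower bound holds uniformly over all $m\ge0$.*

*iii. Uniformly over $m\ge0$, $\log N(t,m)$ lies between positive constant multiples of $t/\sqrt{1+\min(m,t)}$.*

*Bounded 2SLS attains the upper bounds in (i) and (ii).*

*Proof.* See Appendices A.3–A.5. ∎

The constants coincide when $\kappa=\cosh(\pi/\sqrt c)$ with $c$ odd, that is, at $\kappa\approx11.59,\ 3.15,\ 2.16,\ 1.79,\ 1.60,\dots$. Since $c<\pi^2/\tau^2+2$, we also have $\tau_-/\tau\to1$ as $\kappa\downarrow1$. At the matching values, the longest horizon that can be estimated uniformly with $n$ participants per arm is as follows.

| Setting | Longest horizon as $n\to\infty$ |
|---|---|
| IMCO, best estimator, any follow-up | of order $\sqrt n$ |
| No IMCO, 2SLS, any follow-up | $\sim \log n/(2\log\kappa)$ |
| No IMCO, best estimator, unlimited follow-up | $\sim\big(2\log n/(\pi\tau)\big)^2$ |

These results are consistent with semiparametric efficiency. Fix a law with effects inside $(-1,1)$ and a number of waves. The constraint in (2) is then slack with probability tending to one. But this can take a sample size exponential in $t$, and bounded 2SLS can be accurate long before then.

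Angrist et al. also identify the incremental effect $\lambda_t$ under *wave ignorability*, which imposes Assumption 2 only for $s=w-\ell+1$. The same limits apply.

**Corollary 1 (Incremental Effects).** *Parts (i) and (ii) of Theorem 2 hold for the target $\lambda_t$ under either form of wave ignorability. The upper bounds are attained by (2) with $\hat\rho_w-\hat\rho_{w-1}$ in place of $\hat\rho_w$, where $\hat\rho_0=0$.*

*Proof.* See Appendix A.5. ∎

### 3.4 Characterizing the Hardest Compliance Patterns

Equation (1) multiplies the generating function of the effects by $d(z)=\sum_jd_jz^j$. In the waiting-list trial, $d$ has one zero, at $-1/2$, and its influence fades quickly with extra follow-up. Harder designs make $d$ extremely small near a point of the unit circle.

The designs used for Theorem 2 approximate the following pattern. No controls are treated. In the treatment arm, a share $p$ starts in wave 1 and a share $p\sinh(\tau_-)/\tau_-$ starts in wave 2. For $k\ge1$,

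$$P[S(1)=2+ck^2]=p\,\frac{\sinh\tau_-}{\tau_-}\cdot\frac{2}{1+ck^2}.$$

With $c=3$, delayed starts occur in waves 2, 5, 14, 29, and so on. Their total probability is $p\cosh\tau_-$. The derivative of $d$ is a Jacobi theta function, and $d$ vanishes to infinite order at $-1$.

In the approximating designs, the crossover share tends to zero and the first stage is at least $p-o(1)$ in every wave. The lower bounds hold even if the distribution of compliance types is known and mean effects are the same for every type. They do use effect paths that alternate in sign, so smoothness restrictions on effects could change the rates.

## 4 Summary and Conclusions

A single randomized offer identifies exposure effects at every horizon under strong wave ignorability. The cost of estimating them depends on when compliers start. With bounded outcomes, the worst-case cost is quadratic in the horizon under IMCO. With delayed take-up, it is exponential for 2SLS. Longer follow-up and a range constraint reduce the exponent to order $\sqrt t$, and nothing reduces that order further.

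Trialists can estimate $\kappa$ from take-up data alone. When it exceeds one, waves collected after the horizon of interest may be valuable even though 2SLS ignores them. We have not determined the leading constant in $\log N$ when $m$ is fixed and positive or proportional to $t$. The gap between $\tau_-$ and $\tau$ for general $\kappa$ also remains open.

## Appendix A: Proofs

We identify sequences with their generating functions, so $(ga)_w$ is the coefficient of $z^w$ in $g(z)a(z)$. Let $\mathcal G$ be the set of complex power series with $g_0=1$ and $\sum_{j\ge1}|g_j|\le\kappa$. Assumption 3 gives $d/f_1\in\mathcal G$. Implied constants may depend on fixed parameters, but not on $t$, $m$, or the law.

We use the Phragmén–Lindelöf principle in the following form. A function analytic in a quadrant, continuous on its closure, bounded on its edges, and $O(e^{C|z|})$ is bounded in the quadrant.

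### A.1 From Sequences to Trials

Two laws with nearly equal ITT effects might still be distinguished using start dates or correlations across waves. The first lemma rules this out.

**Lemma A1.** *Let $g\in\mathcal G$ be a real polynomial of degree less than $W$ with $\nu=\sum_j\max(-g_j,0)\le1/2$. Let $a_1,\dots,a_W\in[-1,1]$ satisfy $|a_t|\ge1/2$ and $|(ga)_w|\le\delta$ for $w\le W$, where $0<\delta\le1$. Then $N(t,W-t)\ge\delta^{-2}$.*

*Proof.* We construct two laws, indexed by $\sigma=\pm1$. Write $Y=(1+y)/2$ and $\gamma=1/(8\kappa)$. Set $a_\ell=0$ for $\ell\le0$. Define the vectors $v_s=(a_{w-s+1})_{w\le W}$, $v_\infty=0$, and $r=((ga)_w)_{w\le W}$.

*Types.* The *main type* has $(S(1),S(0))=(1,\infty)$ and probability $p(1-\nu)$. For $j\ge1$, *type $j$* has probability $p|g_j|$. Its start dates are $(j+1,\infty)$ if $g_j>0$ and $(1,j+1)$ if $g_j<0$. Everyone else is a never-taker. This is feasible because $p(1+\kappa)\le1$, and it gives $d=pg$.

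For type $j$, let $x_j=v_{S(1)}-v_{S(0)}$. Then

$$r=(1-\nu)v_1+\sum_{j\ge1}|g_j|x_j. \tag{A.1}$$

Type $j$ shares the main type's start date in exactly one arm, $i_j$. Put $q_j=(2i_j-1)x_j/2\in[-1,1]^W$.

*Outcomes.* Draw the paths $y^{(i)}=(y_w(T_w(i)))_{w\le W}$ as follows, giving all remaining probability to the zero path.

- For type $j$, $y^{(i_j)}=\sigma q_j$ with probability $2\gamma$.
- For the main type, $y^{(i)}=-\sigma q_j$ with probability $2\gamma|g_j|/(1-\nu)$, for each $j$ with $i_j=i$. These probabilities total at most $1/2$.
- For the main type, in addition, $y^{(1)}=\pm r/\delta$ with probabilities $(1\pm\sigma\theta)/4$, where $\theta=2\gamma\delta/(1-\nu)\le\delta/2$.

Both paths vanish in any wave where $T_w(0)=T_w(1)$, so exclusion holds. For type $j$, the mean of $y^{(1)}-y^{(0)}$ is $\sigma\gamma x_j$. For the main type it is $\sigma\gamma v_1$, by (A.1). Set each remaining potential outcome to

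$$y_w(\ell)=E[y_w^{(0)}\mid\text{type}]+\sigma\gamma\,(a_\ell-a_{T_w(0)}), \tag{A.2}$$

which has absolute value at most $3/4$. Draw $Z$ independently.

Now $E[y_w(\ell)-y_w(0)\mid\text{type}]=\sigma\gamma a_\ell$ for every type and all $\ell\le w$. Assumptions 1–3 therefore hold with $\Lambda_\ell=\sigma\gamma a_\ell/2$. The two values of $\Lambda_t$ differ by at least $1/(16\kappa)>2\varepsilon$.

*Observed data.* In arm $i_j$, the paths $\sigma q_j$ and $-\sigma q_j$ occur with the same start date and the same probability, $2\gamma p|g_j|$. Their combined contribution does not depend on $\sigma$. Only the third component does, and its weight is at most $1/2$. By convexity, the Kullback–Leibler divergence between the two samples is at most

$$\frac n2\,\theta\log\frac{1+\theta}{1-\theta}\le2n\theta^2\le\frac{n\delta^2}{2}.$$

Pinsker's inequality bounds their total variation distance by $\delta\sqrt n/2$. An estimator that succeeds with probability $3/4$ under both laws requires this distance to be at least $1/2$. ∎

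### A.2 Proof of Theorem 1

*Upper bounds.* The argument also covers $\kappa=1$, where $B_t=t$, and hence covers IMCO. Let $\pi_j$ be the coefficients of $1/d$. Induction gives $|\pi_j|\le\kappa^j/p$.

Put $h=(\hat d-d)/d$ and $R=\hat\rho-\hat d\Lambda$. The coefficient $h_j$ is a centered difference in arm means of $\pi_{j+1-S}\mathbf 1[S\le j+1]$. Thus $E|h_j|\le\sqrt2\kappa^j/(p\sqrt n)$. Similarly, $R_w$ is a mean-zero difference in arm means of $Y_w-\Lambda_{T_w}\in[-1,2]$, where $T_w=T_w(Z)$ and $\Lambda_0=0$. Thus $E|R_w|\le3/\sqrt n$.

Suppose $\sqrt n\ge48B_t/(p\varepsilon)$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{j<t}|h_j|\le\frac12\qquad\text{and}\qquad\frac1p\sum_{w\le t}\kappa^{t-w}|R_w|\le\frac\varepsilon2 .$$

On this event $\hat d_0\ne0$, and 2SLS satisfies $(1+h)(\hat\Lambda-\Lambda)=R/d$ through degree $t$. Taking the largest coefficient gives $\max_{\ell\le t}|\hat\Lambda_\ell-\Lambda_\ell|\le\varepsilon$.

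*Lower bound in (ii).* Both lower bounds are trivial at $t=1$, so let $t\ge2$. Take $g=1+\kappa z$ and $a_\ell=(-1)^\ell B_\ell/B_t$. Then $|(ga)_w|=1/B_t$ for $w\le t$, and Lemma A1 applies.

These two laws extend to later waves by setting $y_w(\ell)=\sigma\gamma a_\ell$ for $w>t$, with $a_\ell=0$ for $\ell>t$. Since (1) is triangular, the 2SLS estimate of $\Lambda_t$ ignores those waves. It therefore needs $n\ge B_t^2$ for every $m$.

*Lower bound in (i).* Give everyone the start dates $(1,2)$. Let $a_\ell=\max\{0,1-|\ell-t|/t\}$ and $r_w=a_w-a_{w-1}$. Set $y^{(0)}=0$, and set $y^{(1)}=\pm tr$ with probabilities $\frac12\pm\frac{\sigma}{4t}$. Complete the law by (A.2) with $\gamma=1/2$.

All assumptions hold, and $\Lambda_t=\sigma/4$. The divergence between the two samples is at most $n/t^2$. Pinsker's inequality gives $n\ge t^2/2$. ∎

### A.3 Proof of Theorem 2: Upper Bounds

**A local bound.** For a polynomial $g\in\mathcal G$, let $u=\log\{(1+\kappa)/|g|\}$, which is nonnegative on the closed unit disc. The Poisson–Jensen formula gives

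$$u(z)=\int K(z,\xi)\,d\mu_g(\xi).$$

The measure $\mu_g$ equals $u\,d\phi/2\pi$ on the unit circle and places mass $\log(1/|\xi|)$ at each interior zero $\xi$, counted with multiplicity. Its total mass is $u(0)=\log(1+\kappa)$. The kernel is

$$K(z,\xi)=\frac{\log\left|\frac{1-\bar\xi z}{z-\xi}\right|}{\log(1/|\xi|)}=\frac{\log\left(1+\frac{(1-|z|^2)(1-|\xi|^2)}{|z-\xi|^2}\right)}{2\log(1/|\xi|)}.$$

It extends continuously to $|\xi|=1$ as the Poisson kernel, and it always satisfies $K(z,\xi)\le(1-|z|^2)/|z-\xi|^2$.

**Lemma A2.** *For every $b>\tau^2/8$ there is $\beta\in(0,1)$ such that $\mu_g\{\xi:|\xi-\zeta|\le\beta\}\le b$ for all polynomials $g\in\mathcal G$ and all $|\zeta|=1$.*

*Proof.* Suppose not. Since $\mathcal G$ is invariant under rotation, there are polynomials in $\mathcal G$ whose measures give mass more than $b$ to neighborhoods shrinking to $1$. A subsequence converges coefficientwise, and hence locally uniformly, to some $g\in\mathcal G$. The representation of $u$ gives

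$$|g(r)|\le(1+\kappa)\exp\Big(-b\,\frac{1+r}{1-r}\Big),\qquad0<r<1.$$

In particular, $|g(e^{-s})|\le(1+\kappa)e^{-2b/s}$ for $s>0$.

Define $\Phi(x)=\cosh x+\sum_{j\ge1}g_j\cos(x\sqrt{j-1})$. Termwise Gaussian integration gives

$$\int_0^\infty\Phi(x)e^{-x^2/(4s)}dx=\sqrt{\pi s}\,e^sg(e^{-s}).$$

Put $y=1/(4s)$. For $y\ge1$ this integral is $O(e^{-8by})$, and so is its part over $x\ge\sqrt{8b}$. Hence

$$J(y)=\int_0^{\sqrt{8b}}\Phi(x)e^{y(8b-x^2)}dx$$

is bounded on the positive axis. It is also entire, of exponential type, and bounded on $\operatorname{Re}y\le0$. By Phragmén–Lindelöf and Liouville's theorem it is constant. Letting $y\to-\infty$ shows that $J\equiv0$.

All even moments of $\Phi$ on $[0,\sqrt{8b}]$ therefore vanish, so $\Phi=0$ there by the Weierstrass theorem. But $|\Phi(\sqrt{8b})|\ge\cosh\sqrt{8b}-\kappa>0$. ∎

**Reduction to a deterministic problem.** We may assume $W\le t^2$. Let $\tilde\Lambda$ solve (2), and put $a=\tilde\Lambda-\Lambda$ and $g=d/f_1$. Uniformly over $[-1,1]^W$, the sample and population residual vectors differ in Euclidean norm by at most

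$$\Delta=\|\hat\rho-\rho\|_2+\sqrt W\|\hat d-d\|_1,\qquad E\Delta\le2W^{3/2}/\sqrt n .$$

Since $\Lambda$ is feasible, $|(da)_w|\le2\Delta$ for $w\le W$. Let $L>0$ and $n\ge256W^3e^{2L}/p^2$. Then, with probability at least $3/4$,

$$|a_w|\le2\quad\text{and}\quad|(ga)_w|\le e^{-L}\qquad(w\le W). \tag{A.3}$$

It suffices to show that (A.3) forces $a_t\to0$ uniformly for the choices of $L$ below. This gives $\log N\le2L+O(\log t)$.

Put $x_0=L/W$ and $r_0=e^{-x_0}$. Every coefficient of $ga$ is at most $2(1+\kappa)$ in modulus, and $r_0^W=e^{-L}$. Thus $|ga|\le3(1+\kappa)e^{-L}/(1-r_0)$ on $|z|=r_0$. Equivalently,

$$\log|a(z)|\le u(z)-L+\log\frac3{1-r_0},\qquad|z|=r_0. \tag{A.4}$$

**Long follow-up.** Fix $\alpha>\pi\tau/4$ and take $L=\alpha\sqrt t$. Choose $b$ with $\tau^2/8<b<2\alpha^2/\pi^2$, and take $\beta$ from Lemma A2. Since $|a|\le2W$ on the disc, (A.4) gives

$$\log|a|\le O(\log t)-\{L-\min(u,L)\}\qquad\text{on }|z|=r_0.$$

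Apply Lemma A2 to $g(r_0z)$. It shows that $u(r_0e^{\mathrm i\phi})$ has integral at most $2\pi b$ over every interval of length $2\beta$.

The Poisson kernel $P_r(\phi)$ decreases in $|\phi|$. Among functions with values in $[0,L]$ and integral at most $2\pi b$, its integral is therefore largest against $L\mathbf 1[|\phi|\le\pi b/L]$. Fix $y>0$ and put $r=1-y/L$. By subharmonicity, everywhere on $|z|=r_0r$,

$$\log|a(z)|\le O(\log t)-\frac L{2\pi}\int_{\pi b/L<|\phi|<\beta}P_r(\phi)\,d\phi=-L\Big(\frac2\pi\arctan\frac y{\pi b}+o(1)\Big).$$

Cauchy's inequality now gives

$$\log|a_t|\le L\Big(\frac tW+\frac y{\alpha^2}-\frac2\pi\arctan\frac y{\pi b}+o(1)\Big).$$

Here $t/W\to0$ and $\alpha^{-2}<2/(\pi^2b)$. For small fixed $y$, the right side tends to $-\infty$. Letting $\alpha\downarrow\pi\tau/4$ proves the upper bound in (ii).

**Moderate follow-up.** Fix $\alpha>\tau/2$ and take $L=\alpha W/\sqrt m$, so that $x_0=\alpha/\sqrt m$. Choose $b$ with $\tau^2/8<b<\alpha^2/2$, and take $\beta$ from Lemma A2. Write $c_\theta=\log\frac{1+\theta}{1-\theta}$, and fix $\theta\in(0,1)$ so small that $bc_\theta<\theta\alpha^2$.

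Let $\tilde a(z)=z^{-W}a(z)$ and $Q=\max\{1,\max_{|z|=1}|a(z)|\}$. Let $H_\xi$ be the harmonic extension to the annulus $r_0<|z|<1$ of the boundary values $K(\cdot,\xi)$ on the inner circle and zero on the outer circle. By (A.4) and subharmonicity,

$$\log|\tilde a(z)|\le\log Q+O(\log m)+\int H_\xi(z)\,d\mu_g(\xi). \tag{A.5}$$

We bound $H_\xi(z)$ on $|z|=e^{-\theta x_0}$ in two ways.

First, write $|\xi|=e^{-v}$. On the inner circle, $K(\cdot,\xi)$ has mean $\min(x_0,v)/v\le1$. For $k\ge1$, its Fourier coefficients of orders $\pm k$ have modulus

$$\frac{e^{-k\max(x_0,v)}\sinh(k\min(x_0,v))}{kv}\le\frac{e^{-kx_0}\sinh(kx_0)}{kx_0}.$$

The case $v=0$ is read as a limit. Harmonic extension multiplies the mean by $\theta$ and these coefficients by $\sinh(k\theta x_0)/\sinh(kx_0)$. Hence, for every $\xi$,

$$H_\xi(z)\le\theta+2\sum_{k\ge1}\frac{e^{-kx_0}\sinh(k\theta x_0)}{kx_0}=\theta+\frac1{x_0}\log\frac{1-e^{-(1+\theta)x_0}}{1-e^{-(1-\theta)x_0}}\le1+\frac{c_\theta}{x_0}.$$

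Second, suppose $\big|\xi-z/|z|\big|>\beta$. For large $m$, each point $\zeta$ of the inner circle is at least $\beta/3$ from $z$ or from $\xi$. In the first case, harmonic measure has density at most $9/\beta^2$ with respect to $d\phi/2\pi$, because it is dominated by the exterior Poisson kernel $(|z|^2-r_0^2)/|z-\zeta|^2$. In the second case, $K(\zeta,\xi)\le9/\beta^2$. Since $K(\cdot,\xi)$ has mean at most one, $H_\xi(z)\le18/\beta^2$.

By Lemma A2, the integral in (A.5) is thus at most $bc_\theta/x_0+O(1)$. Cauchy's inequality gives

$$\log|a_{W-j}|\le\log Q+O(\log m)+\frac{bc_\theta}{x_0}-j\theta x_0,\qquad0\le j<W. \tag{A.6}$$

To bound $Q$, sum the $|a_{W-j}|$. Use (A.6) where its right side is negative and $|a_{W-j}|\le2$ elsewhere. This gives $Q\le C\sqrt m\,(\sqrt m+\log Q)$, so $Q=O(m)$. Now (A.6) at $j=m$ reads

$$\log|a_t|\le O(\log m)+\sqrt m\,\big(bc_\theta/\alpha-\theta\alpha\big)\to-\infty.$$

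Since $W/t\to1$ and $\log t=o(t/\sqrt m)$, letting $\alpha\downarrow\tau/2$ proves the upper bound in (i). ∎

### A.4 Proof of Theorem 2: Lower Bounds

Write $\omega=\omega(z)=(1-z)/(1+z)$, which maps the disc onto the right half-plane. Fix $0<b<\tau_-^2/8$.

**Lemma A3.** *There is a real power series $\psi$ with $\psi_0=1$, $(-1)^j\psi_j\ge0$, and $\sum_{j\ge1}|\psi_j|<\kappa$, such that $\chi=\psi e^{b/\omega}$ is bounded in the disc. On the unit circle, $\chi$ is continuously differentiable and is $O(|1-z|^2)$.*

*Proof.* Let $\varphi$ be a smooth even probability density supported on $|x|\le\tau_--\sqrt{8b}$, with nonnegative Fourier transform. The self-convolution of a narrow even bump will do. The numbers $\varphi_k=\int\varphi(x)\cos(k\sqrt c\,x)\,dx$ are nonnegative and decay faster than any power of $|k|$. Define

$$\Gamma=\sum_{k\in\mathbb Z}\frac{(-1)^k\varphi_k}{1+ck^2},\qquad\psi(z)=1-\frac1\Gamma\sum_{k\in\mathbb Z}\frac{(-1)^k\varphi_k}{1+ck^2}z^{1+ck^2}.$$

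The Fourier series of $\cosh$ on $[-\tau_-,\tau_-]$ is

$$\sum_{k\in\mathbb Z}\frac{(-1)^k\cos(k\sqrt c\,x)}{1+ck^2}=\frac{\tau_-\cosh x}{\sinh\tau_-}.$$

Apply it at $x$ and at $\tau_--|x|$, and integrate against $\varphi$. This gives $\Gamma>0$ and

$$\sum_{j\ge1}|\psi_j|=\frac{\int\varphi(x)\cosh(\tau_--|x|)\,dx}{\int\varphi(x)\cosh x\,dx}<\cosh\tau_-\le\kappa .$$

The sign condition holds because $c$ is odd.

By Poisson summation,

$$\Psi(x):=\sum_k(-1)^k\varphi_ke^{\mathrm ik\sqrt c\,x}=2\tau_-\sum_{l\in\mathbb Z}\varphi\big(x-(2l+1)\tau_-\big).$$

This function is bounded and vanishes for $|x|<\sqrt{8b}$. Therefore

$$-\Gamma\psi'(e^{-s})=\frac1{\sqrt{4\pi s}}\int\Psi(x)e^{-x^2/(4s)}dx=O(e^{-2b/s}).$$

Since $\psi(1)=0$, also $\psi(e^{-s})=O(e^{-2b/s})$. As $1/\omega(e^{-s})\le1+2/s$, the function $\chi$ is bounded on $(-1,1)$. On the unit circle, $|\chi|=|\psi|$. Phragmén–Lindelöf in the variable $1/\omega$ shows that $\chi$ is bounded in the disc.

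Finally, $\psi$ is smooth on the closed disc, and its radial decay forces all its derivatives to vanish at $1$. The derivative of $e^{b/\omega}$ on the circle is $O(|1-z|^{-2})$. The last assertion follows. ∎

**Admissible factors.** Call a sequence of functions $U$ *admissible* if it has these properties:

- Each is analytic near the closed disc, has real coefficients, and satisfies $|U|\le1$ on the disc.
- $|U'(z)|\le C|1-z|^{-2}$ on the unit circle, with a common constant $C$.
- $U\to e^{-b/\omega}$ uniformly on compact subsets of $\mathbb C\setminus\{1\}$.

For such a sequence, $\chi U-\psi$ and its derivative tend to zero boundedly almost everywhere on the circle, and hence in $L^2$. By Parseval and Cauchy–Schwarz, the coefficients of $\chi U$ tend to those of $\psi$ in $\ell^1$.

Let $g$ consist of the first $W$ terms of $(\chi U)(-z)/(\chi U)(0)$. Eventually $g\in\mathcal G$, and its negative mass $\nu$ tends to zero, uniformly in $W$. It therefore suffices to find a real series $A=\sum_{\ell\ge1}A_\ell z^\ell$ and $\delta\to0$ such that

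$$|A_\ell|\le1,\qquad A_t\to1,\qquad|(\chi UA)_w|\le\delta\quad(w\le W). \tag{A.7}$$

Lemma A1 with $a_\ell=(-1)^\ell A_\ell$ then gives $\log N\ge2\log(1/\delta)-O(1)$.

**Locating a peak.** Let $F_M(z)=\sum_{|j|<M}(1-|j|/M)z^j$ be the Fejér kernel. It is a probability density with respect to $d\phi/2\pi$, under which $x=M\phi$ has density at most $C/(1+x^2)$. If $|H|\le1$ on the circle, all Fourier coefficients of $F_MH$ are thus bounded by one. By dominated convergence, for integers $D$ and $M\to\infty$,

$$H(e^{\mathrm ix/M})e^{-\mathrm iDx/M}\to1\ \text{ for all real }x\quad\Longrightarrow\quad(F_MH)_D\to1. \tag{A.8}$$

We will use $\omega(e^{\mathrm ix/M})=-\mathrm i\tan(x/(2M))$. Fix $\eta\in(0,1)$.

**Arbitrary follow-up.** Let $h(X)=\frac2\pi\arctan(1/X)$, which is analytic on the Riemann sphere outside $[-\mathrm i,\mathrm i]$. For $\operatorname{Re}X>0$, $\pi\operatorname{Re}h(X)$ is the angle subtended by that segment at $X$. Hence $0\le\operatorname{Re}h\le h(\eta)$ on the line $\operatorname{Re}X=\eta$. Set

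$$M=\lfloor\eta t\rfloor,\quad D=t-M,\quad L=\pi\sqrt{b(1+\eta^2)D/2},\quad U=\exp\Big\{-L\,h\Big(\eta+\frac{2L\omega}{\pi b}\Big)\Big\}.$$

This sequence is admissible. The limit follows from $h(X)=2/(\pi X)+O(X^{-3})$. The derivative bound follows from $\omega'=-2/(1+z)^2$ and

$$|h'(X)|=\frac2{\pi|1+X^2|}\le\frac C{|X-\eta|^{2}}\qquad\text{on }\operatorname{Re}X=\eta.$$

Put $H=U(1)/U$ and $A=z^MF_MH$. The function $H$ is analytic on the closed disc and satisfies $|H|\le1$ on the circle. At $z=e^{\mathrm ix/M}$, Taylor expansion of $h$ at $\eta$ gives

$$\log H=-2D\omega+O(L^3|\omega|^2)=\mathrm iDx/M+o(1).$$

Thus $A$ has only positive powers, $|A_\ell|\le1$, and $A_t\to1$ by (A.8). Moreover, $\chi UA=e^{-Lh(\eta)}z^MF_M\chi$. So (A.7) holds for every $W$ with $\delta=e^{-Lh(\eta)}\sup|\chi|$. Consequently,

$$\liminf_{t\to\infty}\ \inf_{m\ge0}\frac{\log N(t,m)}{\sqrt t}\ge\pi h(\eta)\sqrt{2b(1+\eta^2)(1-\eta)} .$$

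Letting $\eta\downarrow0$ and $b\uparrow\tau_-^2/8$ proves the lower bound in (ii).

**Moderate follow-up.** Now set $M=\lfloor\eta m\rfloor$ and $D=m+M$. Let $k$ be an even integer nearest to $\sqrt{bD/2}$. Put $y=b/(2k)$, $r=(1-y)/(1+y)$, and

$$U=\Big(\frac{r-z}{1-rz}\Big)^k=\Big(\frac{\omega-y}{\omega+y}\Big)^k.$$

On the circle, $|U|=1$ and

$$|U'|=\frac{k(1-r^2)}{|1-rz|^2}\le\frac{2b}{r|1-z|^2}.$$

Since $2ky=b$, we also have $U\to e^{-b/\omega}$, so the sequence is admissible. At $z=e^{\mathrm ix/M}$, using $k/y=D+O(\sqrt m)$,

$$\log U=-2k\omega/y+O(k|\omega/y|^3)=\mathrm iDx/M+o(1).$$

Define $A_\ell=(F_MU)_{W+M-\ell}$ for all integers $\ell$. Then $|A_\ell|\le1$, and $A_t=(F_MU)_D\to1$ by (A.8).

Because $U(1/z)=1/U(z)$, this two-sided sequence has generating function $z^{W+M}F_M/U$ on the circle. Its product with $\chi U$ is $z^{W+M}F_M\chi$, which has no terms of degree $W$ or less. Now delete the terms with $\ell\le0$. The coefficients of $\chi U$ are bounded in $\ell^1$, so (A.7) holds with $\delta=CM\sup_{j>W}|U_j|$.

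On the circle of radius $R=r^{-(1-\eta)}$,

$$|U|\le\Big(\frac{R-r}{1-rR}\Big)^k=e^{O(k)}.$$

Cauchy's inequality and $r\le e^{-b/k}$ give $\log(1/\delta)\ge(1-\eta)bW/k-O(\sqrt m)$. Since $m=o(t)$,

$$\liminf\frac{\sqrt m}{t}\log N(t,m)\ge2(1-\eta)\sqrt{\frac{2b}{1+\eta}} .$$

Letting $\eta\downarrow0$ and $b\uparrow\tau_-^2/8$ proves the lower bound in (i). ∎

### A.5 Proofs of Theorem 2(iii) and Corollary 1

*Theorem 2(iii).* If the claim fails, the ratio of $\log N(t,m)$ to $t/\sqrt{1+\min(m,t)}$ tends to zero or infinity along a sequence with $t\to\infty$. After passing to a subsequence, one of three cases holds.

1. *$m\to\infty$ and $m/t\to0$.* Part (i) rules this out.
2. *$m$ is bounded.* Theorem 1 gives $\log N=O(t)$. If $\log N=o(t)$, choose $m'\to\infty$ so slowly that $m'=o(t)$ and $\log N(t,m)=o(t/\sqrt{m'})$. Since $N(t,m)\ge N(t,m')$ eventually, this contradicts (i).
3. *$m/t$ is bounded away from zero.* Part (ii) gives the lower bound. If $\log N/\sqrt t\to\infty$, choose $m'\to\infty$ with $m'=o(t)$ and $t/\sqrt{m'}=o(\log N(t,m))$. Since $N(t,m)\le N(t,m')$ eventually, this contradicts (i). ∎

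*Corollary 1.* Equation (1) uses only wave ignorability. Differencing it gives $\rho_w-\rho_{w-1}=(d\lambda)_w$, and $|\lambda_\ell|\le1$. Appendix A.3 therefore applies with $\lambda$ in place of $\Lambda$ and with the bound on $E\Delta$ doubled.

The laws in Appendix A.4 satisfy both forms of wave ignorability and have $\lambda_t=\sigma\gamma(a_t-a_{t-1})/2$. Changing $D$ by one does not affect the hypothesis of (A.8), so $A_{t-1}\to1$ as well. Hence $|a_t-a_{t-1}|\to2$. The two values of $\lambda_t$ eventually differ by more than $2\varepsilon$, and the testing bound in Lemma A1 applies unchanged. ∎
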